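# A SHORT PROOF OF THE ν-PROPERTY OF A MULTI-CLASS SUPPORT VECTOR ALGORITHM

Claude

*Autonomous unpublished manuscript*

The main theorem of Zhong and Fukushima on ν-K-SVCR states that a weighted mean of the parameters $\nu_1$ and $\nu_2$ lies between the fraction of margin errors and the fraction of support vectors, and asymptotically equals both. In this article, we give a short proof that needs neither covering numbers nor uniform convergence over a class of classifiers. The two bounds are proved exactly as published. The asymptotic statement is false if read literally. We prove it when the classes have densities and, if the feature space is infinite-dimensional, the solution does not collapse to zero. Two counterexamples show that neither condition can be dropped.

*Keywords:* Multi-class classification; ν-SVM; Support vectors; Weak convergence

## 1 INTRODUCTION

A support vector machine builds its classifier from a subset of the training examples, so it is useful to control the size of this subset in advance. In the ν-SVM of Schölkopf, Smola, Williamson and Bartlett [6], the parameter ν lies between the fraction of margin errors and the fraction of support vectors (SVs), and both fractions are asserted to approach ν. This is known as the ν-property. Zhong and Fukushima [11] combined ν-SVM with the multi-class method K-SVCR [1], and stated the ν-property of the resulting algorithm, ν-K-SVCR, as their Theorem 3.1.

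The proof in [11] follows that in [6] and has two parts. The first obtains the two bounds by counting multipliers. The second argues that few examples lie exactly on the edges of the margins, using analyticity of the kernel, covering numbers and uniform convergence over all classifiers. We know of no other proof for ν-K-SVCR. Among related results, Steinwart [7, 8] estimated the number of SVs of standard SVMs by comparing the trained function with an infinite-sample one. Chang and Lin [2] showed that ν-SVM can have the trivial solution when ν is small, and that its solvability depends on the class proportions.

In this article, we keep the counting idea and the use of analyticity from [6, 11], and replace uniform convergence by a single weak limit. Working with one limit function is in the spirit of [7, 8], but here that function never has to be identified. We also show that the asymptotic part of [11, Theorem 3.1] cannot be proved word for word, since two of its hypotheses are too weak as printed.

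Section 2 recalls ν-K-SVCR. Section 3 states and proves the theorem and compares it with the original. Section 4 presents the counterexamples, and Section 5 contains closing remarks.

## 2 ν-K-SVCR

Let $\mathbf x_1,\dots,\mathbf x_l\in\mathcal X\subset R^N$ be examples from $K\ge3$ classes. Two classes, with $l_1$ and $l_2$ examples, receive the labels $y_i=+1$ and $y_i=-1$. Let $I$ index these $l_{12}=l_1+l_2$ examples, and let $J$ index the remaining $l_3$. Let $k(\mathbf x,\mathbf x')=\phi(\mathbf x)\cdot\phi(\mathbf x')$ be a Mercer kernel with feature space $\mathcal F$, and write $g(\mathbf x)=\mathbf w\cdot\phi(\mathbf x)+b$. The algorithm penalizes violations of the inequalities

$$y_ig(\mathbf x_i)\ge\rho\quad(i\in I),\qquad g(\mathbf x_i)\le\varepsilon,\quad g(\mathbf x_i)\ge-\varepsilon\quad(i\in J).\tag{1}$$

Fix $C,D>0$ and $\nu_1,\nu_2\in(0,1]$, and put

$$c_i=\frac C{l_{12}},\ \ r_i=\rho-y_ig(\mathbf x_i)\quad(i\in I),\qquad c_i=\frac D{l_3},\ \ r_i=|g(\mathbf x_i)|-\varepsilon\quad(i\in J).$$

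With the slack variables eliminated and $t_+=\max\{t,0\}$, the quadratic program of [11] is

$$\min_{\mathbf w,\ b,\ \rho\ge\varepsilon\ge0}\ \tau(\mathbf w,b,\rho,\varepsilon):=\frac12\|\mathbf w\|^2-C\nu_1\rho+D\nu_2\varepsilon+\sum_{i=1}^lc_i(r_i)_+.\tag{2}$$

The origin is feasible, so $\tau\le0$ at every solution.

Let $\alpha_i,\beta_i,\tilde\beta_i$ be the multipliers attached to the three kinds of inequalities in (1). Put $v_i=\alpha_iy_i$ on $I$ and $v_i=\tilde\beta_i-\beta_i$ on $J$. The Karush-Kuhn-Tucker conditions say that each multiplier lies in $[0,c_i]$, equals $c_i$ if its inequality is violated, and equals $0$ if its inequality holds strictly. They also give

$$\mathbf w=\sum_{i=1}^lv_i\phi(\mathbf x_i),\qquad\sum_{i=1}^lv_i=0,\tag{3}$$

$$\sum_{i\in I}\alpha_i=C\nu_1+\varsigma,\qquad\sum_{i\in J}(\beta_i+\tilde\beta_i)=D\nu_2+\varsigma-\zeta,\tag{4}$$

where $\varsigma,\zeta\ge0$ and $\varsigma(\rho-\varepsilon)=\zeta\varepsilon=0$.

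An example is a *margin error* if $r_i>0$, an *edge example* if $r_i=0$, and an *SV* if $v_i\ne0$. We denote their fractions among the $l$ examples by FME, FE and FSV, respectively. If the solution or the multipliers are not unique, any choice is allowed.

## 3 THE ν-PROPERTY OF ν-K-SVCR

### 3.1 *The Standard Facts Used*

**(F1)** With probability 1, the empirical distributions $P_l$ of an i.i.d. sequence in $\mathcal X$ converge weakly to its common distribution $P$ [3, Theorem 11.4.1].

**(F2)** Suppose $P_l\to P$ weakly, and continuous functions $f_l$ converge to $f$ uniformly on compact sets. Then the law $\mu_l$ of $f_l$ under $P_l$ converges weakly to the law $\mu$ of $f$ under $P$. If $\mu$ has no atoms, the distribution functions converge uniformly, so the mass of the largest atom of $\mu_l$ tends to 0 [10, Theorem 18.11 and Lemma 2.11].

**(F3)** The level sets of a non-constant real analytic function on a connected open subset of $R^N$ have Lebesgue measure zero [4].

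If $k$ is analytic, then so is every function $f=\mathbf u\cdot\phi$ with $\mathbf u\in\mathcal F$. Indeed, $f$ is smooth and $|\partial^\gamma f(\mathbf x)|^2\le\|\mathbf u\|^2(\partial^{\gamma,\gamma}k)(\mathbf x,\mathbf x)$ for every multi-index $\gamma$ [9, Corollary 4.36]. Cauchy's estimates for $k$ then give $|\partial^\gamma f|\le A^{|\gamma|+1}\gamma!$ locally, for some constant $A$.

### 3.2 *The Theorem and Its Proof*

Write $\bar\nu=(\nu_1l_{12}+\nu_2l_3)/l$.

**THEOREM 3.1** *Consider a solution of (2) with $\rho>\varepsilon>0$.*

*(i).* $\mathrm{FME}\le\bar\nu$.

*(ii).* $\bar\nu\le\mathrm{FSV}$.

*(iii). Let the data be the first $l$ terms of an i.i.d. sequence in which each class has positive probability and a density. Let $\mathcal X$ be open and connected, and let $k$ be analytic on $\mathcal X\times\mathcal X$. If both $\nu_1=1$ and $\dim\mathcal F=\infty$, let $k$ be bounded. Then the following holds with probability 1. If the solutions satisfy $\rho>\varepsilon>0$ for all large $l$, and*

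$$\dim\mathcal F<\infty\qquad\text{or}\qquad\liminf_{l\to\infty}\,(\varepsilon+\|\mathbf w\|)>0,\tag{5}$$

*then $\mathrm{FME}-\bar\nu\to0$ and $\mathrm{FSV}-\bar\nu\to0$.*

*Proof* (i) and (ii). Since $\varepsilon>0$, at least one of the two inequalities for $i\in J$ is strict, and so $|v_i|=\beta_i+\tilde\beta_i$ on $J$. For every $i$, the rule for the multipliers gives

$$\mathbf 1\{r_i>0\}\le|v_i|/c_i\le\mathbf 1\{v_i\ne0\}\le\mathbf 1\{r_i\ge0\}.\tag{6}$$

As $\varsigma=\zeta=0$ in (4), the second term sums to $\nu_1l_{12}$ over $I$ and to $\nu_2l_3$ over $J$. Averaging (6) yields

$$\mathrm{FME}\le\bar\nu\le\mathrm{FSV}\le\mathrm{FME}+\mathrm{FE}.$$

(iii). It remains to show that $\mathrm{FE}\to0$. With probability 1, (F1) holds, the numbers $lc_i$ stay bounded, and $l_1/l_{12}$ tends to a constant $p\in(0,1)$. Also with probability 1, the centred random walk $l_1-pl_{12}$ takes both signs infinitely often. Fix a data sequence with these properties. The rest of the proof is deterministic.

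Put $\mathbf u_l=\mathbf w/\|\mathbf w\|$, with $\mathbf u_l=0$ if $\mathbf w=0$. Every subsequence has a further subsequence on which $\mathbf u_l$ converges weakly to some $\mathbf u$, and it suffices to prove $\mathrm{FE}\to0$ there. The functions $f_l=\mathbf u_l\cdot\phi$ converge pointwise to $f=\mathbf u\cdot\phi$. The convergence is uniform on compact sets, because $|f_l(\mathbf x)-f_l(\mathbf x')|\le\|\phi(\mathbf x)-\phi(\mathbf x')\|$ and $\phi$ is continuous. By (F2), the empirical distribution $\mu_l$ of $f_l(\mathbf x_1),\dots,f_l(\mathbf x_l)$ converges weakly to the law $\mu$ of $f$.

*Case 1: $f$ is not constant.* By (F3), $\mu$ has no atoms. On edge examples $g\in\{\pm\rho,\pm\varepsilon\}$, so $f_l$ takes at most four values there. Hence FE is at most four times the mass of the largest atom of $\mu_l$, which tends to 0 by (F2).

*Case 2: $f$ is constant.* We show that this contradicts (5). By (3), $\mathbf u\cdot\mathbf w=\sum_iv_if(\mathbf x_i)=0$, and so $\|\mathbf u\|^2=\lim\mathbf u\cdot\mathbf u_l=0$. Thus $\mu$ is the point mass at 0, and

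$$d_l:=\sum_ic_i\min\{|f_l(\mathbf x_i)|,1\}\to0.$$

We compare the solution with the constant classifier $b$. With $q=l_1/l_{12}$, the objective at $\mathbf w=0$ is

$$\Lambda_q(b,\rho,\varepsilon)=C\big[q(\rho-b)_++(1-q)(\rho+b)_+-\nu_1\rho\big]+D\big[(|b|-\varepsilon)_++\nu_2\varepsilon\big].$$

This function is positively homogeneous, so it is nonnegative on the feasible set whenever (2) has a solution. By the sign changes of $l_1-pl_{12}$, this happens for some $q'<p$ and some $q''>p$. Now $\Lambda_q$ is affine in $q$, with slope at least $C|b|$ in absolute value. Therefore

$$\Lambda_q\ge C|b|\min\{q-q',\,q''-q\}\qquad(q'\le q\le q'').$$

Directly from the definition, we also have $\Lambda_q\ge C(1-\nu_1)\rho+D\nu_2\varepsilon-C|b|$. Since $q\to p$, there is a $\delta>0$ such that $\Lambda_q\ge\delta(|b|+\varepsilon+(1-\nu_1)\rho)$ for all large $l$.

At the solution $\tau\le0$, and replacing $\mathbf w$ by $0$ raises $(r_i)_+$ by at most $\min\{|\mathbf w\cdot\phi(\mathbf x_i)|,\,|b|+\rho\}$. Hence

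$$\frac12\|\mathbf w\|^2+\delta\big(|b|+\varepsilon+(1-\nu_1)\rho\big)\le\sum_ic_i\min\big\{\|\mathbf w\|\,|f_l(\mathbf x_i)|,\ |b|+\rho\big\}.$$

If $\nu_1<1$, the right side is at most $d_l(\|\mathbf w\|+|b|+\rho)$, and for large $l$ the left side absorbs $d_l(|b|+\rho)$. If $k$ is bounded, the $f_l$ are uniformly bounded, and the right side is $O(d_l)\|\mathbf w\|$. If $\dim\mathcal F<\infty$, then $\mathbf u_l\to0$ in norm, so $\mathbf w$ and the right side eventually vanish. In every case

$$\frac12\|\mathbf w\|^2+\delta\varepsilon\le o(1)\|\mathbf w\|.$$

It follows that $\|\mathbf w\|\to0$ and $\varepsilon\to0$. Since $\varepsilon>0$, it also follows that $\mathbf w\ne0$, which excludes $\dim\mathcal F<\infty$. Both alternatives in (5) therefore fail. □

Case 2 becomes immediate if $k$ is bounded, $\nu_1,\nu_2<1$, and $\rho-\varepsilon$ stays away from 0. Then $\mathbf w$ is bounded by (3). By (6), at least $(1-\nu_1)l_{12}$ examples have $|g|\ge\rho$, and at least $(1-\nu_2)l_3$ have $|g|\le\varepsilon$. So $\mu_l$ cannot tend to a point mass.

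### 3.3 *The Connection to the Original Theorem*

Parts (i) and (ii) are those of [11, Theorem 3.1]. Part (iii) has the same conclusion and covers all parameter values. Its hypotheses compare with the original ones as follows.

1. The statement in [11] only excludes discrete components, but its proof takes this to mean absolute continuity. We assume absolute continuity explicitly. Section 4.1 shows that excluding atoms is not enough.
2. The statement in [11] assumes $\rho>\varepsilon>0$ without saying whether these inequalities survive in the limit. If they do, (5) holds. If they are only required for each $l$, (5) still holds for polynomial kernels, but Section 4.2 shows that the theorem fails for the Gaussian kernel.
3. Section 2 of [11] takes the hypothesis space to be bounded, with finite covering numbers. We retain only boundedness of $k$, and only when $\nu_1=1$ and $\dim\mathcal F=\infty$. A connected domain is implicit in the use of analyticity in [11]. The support of the data need not be connected or bounded.

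Condition (5) can also be checked from the distribution. Multiplying a solution by $t>0$ and differentiating $\tau$ at $t=1$ shows that the optimal value is $-\frac12\|\mathbf w\|^2$. By the law of large numbers, (5) therefore holds almost surely if the population version of $\tau$ takes a negative value somewhere.

The earlier proof seeks to make the empirical mass of a level set small uniformly over all non-constant classifiers. For the Gaussian kernel this is impossible, since nonzero functions of arbitrarily small norm vanish on the whole sample. The proof above applies analyticity to the one function $f$. It also handles the dependence of $\rho$ and $\varepsilon$ on the data, and gives almost sure convergence directly.

## 4 COUNTEREXAMPLES

This section is not needed for the proof of Theorem 3.1. In both examples $K=3$, $C=D=1$ and $\nu_1=\nu_2=\nu$, so that $\bar\nu=\nu$. Both satisfy every printed hypothesis of [11, Theorem 3.1(iii)]. Statements about the sample hold with probability 1 for all large $l$.

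### 4.1 *Classes without Densities*

Take the linear kernel on $R^2$, $\nu=1/5$, and three equally likely classes. Let the class labelled $\pm1$ be uniform on $\{\pm2\}\times[-1,1]$, and let the third class be uniform on $\{-1,1\}\times[-1,1]$. None of these distributions has an atom.

**THEOREM 4.1** *In this example $\rho=2\nu$, $\varepsilon=\nu$ and $\mathrm{FME}=0$.*

*Proof* Cut each of the four segments at its midpoint. Each half contains more than a fraction $\nu$ of its group, $I$ or $J$, since this fraction tends to $1/4$. For any $(\mathbf w,b)$, one half in $I$ has $yg\le2w_1-|b|$ throughout, and one half in $J$ has $|g|\ge|w_1|+|b|$ throughout. Keeping only their losses in (2) gives

$$\tau\ge\frac12\|\mathbf w\|^2-\nu(2w_1-|b|)+\nu(|w_1|+|b|),$$

with strict inequality unless $\rho=2w_1-|b|$ and $\varepsilon=|w_1|+|b|$. The right side has the unique minimizer $\mathbf w=(\nu,0)$, $b=0$. With $\rho=2\nu$ and $\varepsilon=\nu$, this point gives equality, and every $r_i$ is zero. □

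### 4.2 *Solutions that Collapse*

Take $k(x,x')=e^{-(x-x')^2/2}$ on $R$ and $\nu=10^{-3}$. Let each of the classes labelled $\pm1$ have probability $1/20$ and be uniform on $[1,2]$. Let the third class be uniform on $[0,\eta]$, where $0<\eta<1$.

**THEOREM 4.2** *If $\eta$ is a sufficiently small constant, then with probability 1, problem (2) is solvable for all large $l$, its solutions satisfy $\rho>\varepsilon>0$, and $\liminf\mathrm{FSV}>9\nu$.*

*Proof* Write $m=l_{12}$, so that $m/l\to1/10$ and $l_3/m\to9$.

*Solvability and $\rho>\varepsilon$.* In the two labelled classes, bound $c_i(r_i)_+$ below by $\nu r_i/(2l_1)$ and $\nu r_i/(2l_2)$, respectively. This gives $\tau\ge\frac12\|\mathbf w\|^2-\nu\|\mathbf w\|$. We may restrict $\mathbf w$ to the span of the $\phi(x_i)$, and a feasible finite-dimensional quadratic program that is bounded below has a solution.

The $x_i$ are distinct, so the Gaussian features $\phi(x_i)$ are linearly independent. Thus $\mathbf w\ne0$ by (3) and (4), and $\tau\le0$ yields $\nu(\rho-\varepsilon)\ge\frac12\|\mathbf w\|^2>0$. Consequently $\varsigma=0$, and

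$$\sum_{i\in I}|v_i|=\nu,\qquad\sum_{i\in J}|v_i|\le\sum_{i\in J}(\beta_i+\tilde\beta_i)\le\nu.\tag{7}$$

In particular, there are at most $\nu m$ margin errors in $I$ and at most $\nu l_3$ in $J$. Below we use the function

$$h(x):=e^{x^2/2}g'(x)=\sum_{j=1}^la_j(x_j-x)e^{x_jx},\qquad a_j=v_je^{-x_j^2/2}.$$

*The number of SVs.* Sort the examples in $I$ and group them into $\lfloor m/2\rfloor$ consecutive pairs. Their labels are independent fair signs. By Hoeffding's inequality and the Borel-Cantelli lemma, at least $m/5$ pairs have opposite labels. At least $(1/5-\nu)m$ of these contain no margin error, and $g$ has a zero between the two points of each such pair. By Rolle's theorem, $h$ has at least $(1/5-\nu)m-1$ zeros.

A sum of $s$ distinct real exponentials with nonzero linear polynomial coefficients has at most $2s-1$ real zeros [5, Part V, Problem 75]. The number of SVs is therefore at least $(1/5-\nu)m/2$, and $\liminf\mathrm{FSV}\ge(1/5-\nu)/20>9\nu$.

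*The inequality $\varepsilon>0$.* For $i\in I$, let $\Pi_i=\prod_{j\in I\setminus\{i\}}|x_i-x_j|$. Since $\int_1^2|x-t|^{-1/2}dx<3$ for all $t$, we have $E\,\Pi_i^{-1/2}\le3^m$ for each fixed $m$. By Markov's inequality, $\min_i\Pi_i<16^{-m}$ has probability at most $m(3/4)^m$. Hence eventually

$$\Pi_i\ge16^{-m}\qquad(i\in I).\tag{8}$$

Suppose $\varepsilon=0$. Then $g$ has at least $(1-\nu)l_3$ zeros in $[0,\eta]$, so $h$ has at least $4m$ zeros there. Let $A$ denote constants, independent of $m$ and $\eta$, that may change from line to line. By (7), $|h^{(4m)}|\le A^m$ on $[0,1]$. Each lower derivative has a zero in $[0,\eta]$, so repeated integration gives

$$|h^{(n)}(0)|\le A^m\eta^{4m-n}\le(A\eta)^m\qquad(0\le n\le3m).\tag{9}$$

Fix $i\in I$ and put $Q(t)=t^{m+1}(t-x_i)\prod_{j\in I\setminus\{i\}}(t-x_j)^2$. This polynomial has degree $3m$, and the absolute values of its coefficients sum to at most $9^m$. Differentiating $h$ term by term gives

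$$\big(Q(d/dx)h\big)(0)=\sum_{j=1}^la_j\big(x_jQ(x_j)-Q'(x_j)\big).$$

By (9), the left side is at most $(A\eta)^m$ in absolute value. So is the sum over $J$, by (7) and the factor $t^{m+1}$. The terms with $j\in I\setminus\{i\}$ vanish, and the remaining term is $-a_ix_i^{m+1}\Pi_i^2$. Since $1\le x_i\le2$, we obtain $|v_i|\Pi_i^2\le(A\eta)^m$. Now (7) and (8) give $\nu\le m(256A\eta)^m$. If $\eta<1/(256A)$, this is false for all large $m$. □

## 5 CONCLUSION

We have derived the ν-property of ν-K-SVCR from one chain of inequalities and one weak limit. If the limit function is not constant, its law has no atoms and the edge examples are negligible. If it is constant, the solution collapses. The counterexamples show that singular class distributions and collapse can each invalidate the published asymptotic statement. We have not determined the limiting fraction of SVs for collapsing solutions, and leave this for future work.
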